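# Alignment Without Convergence: Three-Class Feedback Alignment Can Follow Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Robertson and Koyejo showed that feedback alignment (FA) obeys a conservation law tying forward weights to feedback weights. From the resulting alignment they deduced convergence for two-layer binary classifiers on certain linearly separable datasets. We show that with three or more classes, even arbitrarily good alignment leaves the dynamics unrestricted. Fix a two-layer (leaky) ReLU network whose output weights start equal to its feedback weights, under mild nondegeneracy conditions. For every smooth inward-pointing vector field on a ball, of dimension up to linear in the width, we construct a linearly separable dataset on which FA follows that field forever, up to an arbitrarily small $C^1$ error in the field. All weights stay arbitrarily close to their initial values. With three classes, twelve neurons suffice for a limit cycle on which training accuracy alternates between almost zero and almost one, and eighteen suffice for a chaotic attractor. Both examples also apply to sign-FA. The result fails for two classes and for linear activations.

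## 1 Introduction

Feedback alignment trains a network by sending errors backward through weights that differ from the forward weights (Lillicrap et al., 2016). Its success is usually explained in two steps: the forward weights align with the feedback weights, and aligned weights produce updates that reduce the loss.

Robertson and Koyejo (2024) made both steps rigorous for two-layer binary classifiers. Their conservation law keeps a suitably initialized network aligned. On orthogonally separable or nearly orthogonal data, alignment gives an inequality they call *alignment dominance*, which drives the loss to zero. The conservation law holds for any number of outputs, and their experiments suggest that better alignment helps on multi-class tasks. How much alignment would a multi-class convergence theorem need?

We show that no positive tolerance is small enough, even on linearly separable data. Our contributions are:

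1. **Arbitrary Dynamics:** With at least three classes, the choice of a linearly separable dataset can make FA approximate any smooth inward-pointing flow on a ball. The network and its initialization are fixed before the flow is chosen. Forward and feedback weights stay within any prescribed distance for all time (Theorem 5.1).
2. **Cycles and Chaos:** Small networks have attracting cycles and chaotic attractors, reached from a perfectly aligned initialization. On the cycle, alignment dominance fails for every choice of its parameters (Corollary 5.2).
3. **Sharpness:** The construction works for every number of classes $K\ge3$ and every leaky slope $0\le c<1$. It is impossible for $K=2$ and for $c=1$ (Proposition 5.3).

There are two main obstacles. Near exact alignment, the FA update is close to the gradient, and gradient flows cannot oscillate. Also, separable data always produce an error signal correlated with the separator, which ordinarily forces the weights to grow. A third class removes both obstacles, because it gives each hidden neuron an error direction orthogonal to its feedback vector.

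Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the definitions and the mechanism, Section 5 states the results, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Related Work

**Convergence of Feedback Alignment:** Convergence is known for various linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021) and for very wide two-layer networks (Song et al., 2021). The closest work is Robertson and Koyejo (2024), whose dynamics and conservation law we use. They also study sign-FA (Liao et al., 2016) and the aligned initialization adaFA, which they attribute to Boopathy and Fiete (2022).

**Known Failure Modes:** Garg and Vempala (2022) prove that stationary points of FA can be far from optimal in rank-deficient matrix factorization. Refinetti et al. (2021) describe failures caused by unsuitable feedback signs, and Kunin et al. (2020) show that misaligned minima can be unstable. Recent studies examine rank collapse, loss increases under poor alignment (Boeshertz et al., 2026), and shortcomings of cosine diagnostics (Hao et al., 2026). Ninou et al. (2025) observe chaos numerically for a different rule, in which some plasticity signs are reversed. We know of no earlier proof that FA has attracting cycles or chaotic attractors. Our examples have feedback spanning every error direction and arbitrarily good alignment.

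**Separable Data:** Brutzkus et al. (2018) use a perceptron argument to show that leaky ReLU networks learn separable binary data. Laurent and von Brecht (2018) observe that binary landscape results need not extend to several classes. Poor critical points alone cannot explain our examples, since the trajectories keep moving and the loss can keep rising and falling.

**Realization of Vector Fields:** Embedding a prescribed flow in a slow invariant manifold is an established method (Poláčik, 1991; Vakulenko, 2000). Andrade et al. (2021) prove a universality theorem for learning in matrix games. We use the slow-manifold method together with the differentiation argument for density from Leshno et al. (1993). The new work is to obtain the required fields from separable labeled examples in a fixed, aligned network.

## 3 Preliminaries

**Notation:** We write $e_k$ for standard basis vectors and $\mathbf 1$ for all-ones vectors. Matrices carry the Frobenius inner product. Let $H=\mathbf 1^\perp\subset\mathbb R^K$, and let $\bar q$ be the orthogonal projection of $q\in\mathbb R^K$ onto $H$. Put $\psi(q)=\log\sum_k e^{q_k}$, so that $p=\nabla\psi$ is the softmax. The closed unit ball of $\mathbb R^r$ is $D$.

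**Neural Networks:** Hidden neuron $j\in[m]$ has incoming weights $w_j\in\mathbb R^d$, outgoing weights $a_j\in\mathbb R^K$, and feedback weights $b_j\in\mathbb R^K$. The $b_j$ are the rows of $B$. With $\theta=(w_j,a_j)_j$ and $\phi(t)=\max(ct,t)$, the network and its cross-entropy loss are

$$
f_\theta(x)=\sum_j a_j\,\phi(\langle w_j,x\rangle),\qquad
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(\psi(f_\theta(x_i))-f_\theta(x_i)_{y_i}\big).
$$

The dataset is *linearly separable* if, for some $T\in\mathbb R^{K\times d}$, each $y_i$ indexes the unique largest coordinate of $Tx_i$.

**Gradients and Feedback Alignment:** Define

$$
M_j(\theta)=\frac1n\sum_i\phi'(\langle w_j,x_i\rangle)\,\big(p(f_\theta(x_i))-e_{y_i}\big)\,x_i^\top .
$$

Each $M_j$ has range in $H$. The gradient of $\mathcal L$ is $(M_j^\top a_j,\,M_jw_j)_j$. The FA flow $\dot\theta=-\tilde\nabla\mathcal L$ is

$$
\dot w_j=-M_j^\top b_j,\qquad \dot a_j=-M_jw_j. \tag{1}
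$$

Sign-FA uses $b_j=\operatorname{sign}(a_j)$. A trajectory is an absolutely continuous curve satisfying (1) almost everywhere, with $\phi'(0)$ chosen in $[c,1]$. In our construction no pre-activation ever vanishes, so trajectories are smooth and unique.

The flow (1) conserves

$$
\langle a_j,b_j\rangle-\tfrac12\|w_j\|^2\qquad\text{and}\qquad\langle a_j,\mathbf 1\rangle. \tag{2}
$$

The first quantity is the conservation law of Robertson and Koyejo (2024, Theorem 5.2). Their $(\alpha,\beta)$-*alignment dominance*, for $\alpha,\beta>0$, requires

$$
\langle\nabla\mathcal L,\tilde\nabla\mathcal L\rangle\ge\alpha\,(\mathcal L-\inf\mathcal L)^\beta
$$

along the trajectory. An *aligned initialization* is a point $\theta_0=(w_j^0,b_j)_j$. We write $f_0=f_{\theta_0}$, and $\Sigma$ for the level set of (2) through $\theta_0$.

## 4 Proposed Framework

Our only requirement on the feedback is that it covers every error direction.

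**Definition 4.1.** The matrix $B$ is *$r$-spread* if every $\bar b_j$ is nonzero and the unit vectors $\hat b_j=\bar b_j/\|\bar b_j\|$ satisfy

$$
\sum_j\max(0,\langle\hat b_j,q\rangle)^2>r\qquad\text{for every unit vector }q\in H.
$$

Random feedback has this property. Suppose the rows are i.i.d., almost surely nonconstant, and invariant in law under negation and coordinate permutations. Independent centered Gaussian or uniform entries are examples. Each summand then has mean $1/(2K-2)$. By the uniform law of large numbers, $B$ is $\lfloor m/(2K)\rfloor$-spread with probability tending to one as $m\to\infty$.

For $K=3$, the six nonconstant sign vectors project to a regular hexagon and contribute exactly $3/2$ to the sum. Two copies of each give a $2$-spread matrix with $m=12$. Three copies give a $3$-spread matrix with $m=18$.

**Definition 4.2.** A *target field* is a smooth vector field $F$ on $\mathbb R^r$ with $\langle F(z),z\rangle<0$ on $\partial D$. FA on a given dataset *$\varepsilon$-simulates $F$ at $\theta_0$* if there are an inward-pointing field $\tilde F$ with $\|\tilde F-F\|_{C^1(D)}<\varepsilon$, a $C^1$ embedding $\iota:D\to\Sigma$, and a constant $\kappa>0$ such that:

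1. For every solution of $\dot z=\tilde F(z)$ in $D$, the curve $t\mapsto\iota(z(\kappa t))$, $t\ge0$, is an FA trajectory.
2. Every FA trajectory starting in a certain neighborhood of $\{\theta_0\}\cup\iota(\operatorname{int}D)$ in $\Sigma$ approaches one of these curves exponentially fast. For the trajectory from $\theta_0$, that curve has $\|z(0)\|<\varepsilon$.
3. All these trajectories stay within distance $\varepsilon$ of $\theta_0$ forever, and no pre-activation vanishes along them.

**The Mechanism:** The following informal picture guides the proof. If $K\ge3$, there is a unit vector $n_j\in H$ orthogonal to $b_j$. An error along $n_j$ changes $a_j$ but sends no signal to $w_j$.

Let $z$ be a displacement of $w_j$ and $v$ a displacement of $a_j$ along $n_j$. Suppose the loss contains the terms $\tfrac12v^2-vz$. Backpropagation gives $\dot v=z-v$ and $\dot z=v$, which is unstable. FA gives

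$$
\dot v=z-v,\qquad \dot z=0 .
$$

So $v$ becomes a copy of $z$ and does not act back on it. Now add $\eta|\omega|^{-1}\ell(v+\omega z)$ to the loss, with $\ell$ convex and $\eta\ll|\omega|\ll1$. This gives $\dot z\approx-\eta\operatorname{sign}(\omega)\,\ell'(z)$, a force of either sign. With several such copies, the force on one coordinate can depend arbitrarily on all of them.

## 5 Theoretical Results

### 5.1 Arbitrary Dynamics During Training

**Theorem 5.1.** *Let $K\ge3$, $0\le c<1$, $r\ge1$ and $d\ge m+r+K-1$. Let $B$ be $r$-spread, and let $\theta_0$ be any aligned initialization with $w_1^0,\dots,w_m^0$ linearly independent.*

*For every target field $F$ on $\mathbb R^r$ and every $\varepsilon>0$, there is a linearly separable dataset on which FA $\varepsilon$-simulates $F$ at $\theta_0$. This dataset has $\inf\mathcal L=0$, and for some $\kappa'>0$,*

$$
\big|\mathcal L(\iota(z))-\mathcal L(\theta_0)+\kappa'\|z\|^2\big|\le\varepsilon\kappa'\qquad(z\in D). \tag{3}
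$$

*Proof sketch.* Fix a separator $T$. Very small and very large inputs labeled by $T$ can add to each $M_j$ any constant orthogonal to $T$. This lets us move the unavoidable signal from the separator into the direction $n_j$, which $w_j$ does not receive. Further examples make all but $r$ directions of $\Sigma$ contract, and copy the remaining $r$ coordinates into the output layer. A last group of examples produces a dense family of slow fields on those coordinates. The center manifold theorem extends the approximation to infinite time. The full proof is in Appendix A.1–A.5.

The theorem allows any scale of initialization, including the range $\|w_j^0\|<\sqrt2\,\|b_j\|$ used by Robertson and Koyejo. For $\varepsilon<\min_j\|b_j\|$, every neuron satisfies

$$
\cos\angle\big(a_j(t),b_j\big)\ge\sqrt{1-\varepsilon^2/\|b_j\|^2}\qquad\text{for all }t\ge0 .
$$

If $B$ has entries $\pm1$ and $\varepsilon<1$, no output weight ever changes sign. Dale's principle then holds in their sense, and the trajectory from $\theta_0$ is simultaneously one of FA, adaFA and sign-FA.

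### 5.2 Disconnecting Alignment from Convergence

**Corollary 5.2.** *Assume the hypotheses of Theorem 5.1 and let $\varepsilon>0$. Each of the following occurs on some linearly separable dataset, with the trajectory from $\theta_0$ staying within $\varepsilon$ of $\theta_0$.*

1. *For $r=2$: the trajectory converges to a nonconstant periodic orbit, and $\liminf\mathcal L<\limsup\mathcal L$. Training accuracy is below $\varepsilon$ at arbitrarily late times, and above $1-\varepsilon$ at arbitrarily late times. Alignment dominance fails for all $\alpha,\beta$ on every tail of the trajectory.*
2. *For $r=3$: the trajectory converges to an attractor in $\Sigma$ on which the flow has positive topological entropy.*

*Both conclusions persist under sufficiently small changes to the inputs, the feedback weights and the initialization.*

The proof is in Appendix A.6. With three classes and the sign matrices of Section 4, one can take $(m,d)=(12,16)$ in part 1 and $(m,d)=(18,23)$ in part 2.

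The next proposition shows that the third class and the nonlinearity are both needed. Part 1 is the sign-preservation argument of Robertson and Koyejo in our notation. Part 2 is a perceptron argument in the style of Brutzkus et al. (2018).

**Proposition 5.3.**

1. *Let $K=2$, and take an aligned initialization with $\|w_j^0\|^2<2\|\bar b_j\|^2$ for all $j$. On every dataset, the loss is nonincreasing under FA.*
2. *Suppose the $\bar b_j$ span $H$, and either $c=1$, or $K=2$ and $c>0$. On linearly separable data, FA has no trajectory that is bounded on $[0,\infty)$.*

*Proof.* For part 1, $H$ is a line, so $\bar a_j=\gamma_j\bar b_j$. By (2),

$$
\gamma_j\|\bar b_j\|^2=\|\bar b_j\|^2+\tfrac12\|w_j\|^2-\tfrac12\|w_j^0\|^2>0 .
$$

Hence $\dot{\mathcal L}=-\sum_j(\gamma_j\|\dot w_j\|^2+\|\dot a_j\|^2)\le0$ almost everywhere. The choice of $\phi'(0)$ does not matter, because a pre-activation has zero derivative at almost every time at which it vanishes.

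For part 2, take a separator $T$. After centering its columns, write $T=\sum_j\bar b_ju_j^\top$, using a single term if $K=2$. Since $c>0$, separability gives $\langle M_j,T\rangle\le-\gamma$ on any bounded set of parameters, for some $\gamma>0$. If $c=1$, all the $M_j$ coincide. In either case,

$$
\frac{d}{dt}\sum_j\langle w_j,u_j\rangle=-\sum_j\langle M_j,\bar b_ju_j^\top\rangle\ge\gamma,
$$

which contradicts boundedness. ∎

**Comparisons and Limitations:** Robertson and Koyejo obtain binary convergence from weights whose cosine with the feedback is only guaranteed to be $1/\sqrt m$. Theorem 5.1 shows that a multi-class theorem for linearly separable data cannot follow from the conservation law, constant signs, and any cosine bound below one. Adding the assumption that all activation patterns stay fixed does not help. The theorem contradicts none of their proved results, and it does not address multi-class versions of their narrower data classes.

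Our datasets are large, contain inputs of very different norms, and depend on the initialization. They are therefore compatible with wide-network theorems that fix the data first. The oscillations in the weights and the loss are small, although those in accuracy can be nearly maximal. We treat continuous time only. We do not claim that gradient flow fits these datasets. Its monotone loss does exclude the cycles and chaos found here.

## 6 Conclusion and Future Work

In a two-layer binary classifier, the conservation law makes suitably initialized FA a descent method. With three classes, the same law and arbitrarily good alignment are compatible with arbitrary smooth dynamics on separable data. A multi-class theory must also control the errors orthogonal to each neuron's feedback vector. It remains open whether these attractors arise for natural data drawn independently of the initialization, and how long they persist under finite step sizes.

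## References

- Andrade, G. P., Frongillo, R., Piliouras, G. Learning in matrix games can be arbitrarily complex. COLT, 2021.
- Baldi, P., Sadowski, P., Lu, Z. Learning in the machine: Random backpropagation and the deep learning channel. *Artificial Intelligence* 260, 2018.
- Boeshertz, G., Pascanu, R., Clopath, C. Overcoming rank collapse in feedback alignment. arXiv:2606.11123, 2026.
- Boopathy, A., Fiete, I. How to train your wide neural network without backprop. ICML, 2022.
- Brutzkus, A., Globerson, A., Malach, E., Shalev-Shwartz, S. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- Garg, S., Vempala, S. How and when random feedback works. AISTATS, 2022.
- Girotti, M., Mitliagkas, I., Gidel, G. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.
- Hao, Y., Wan, X., Zhai, C. What accuracy and gradient cosine miss. arXiv:2606.21126, 2026.
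- Henry, D. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
- Katok, A., Hasselblatt, B. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, 1995.
- Kunin, D., et al. Two routes to scalable credit assignment without weight symmetry. ICML, 2020.
- Laurent, T., von Brecht, J. The multilinear structure of ReLU networks. ICML, 2018.
- Leshno, M., Lin, V., Pinkus, A., Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Liao, Q., Leibo, J., Poggio, T. How important is weight symmetry in backpropagation? AAAI, 2016.
- Lillicrap, T., Cownden, D., Tweed, D., Akerman, C. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications* 7, 2016.
- Ninou, H., Kadmon, J., Cayco-Gajic, N. A. Curl descent: Non-gradient learning dynamics with sign-diverse plasticity. NeurIPS, 2025.
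- Plykin, R. Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR-Sbornik* 23, 1974.
- Poláčik, P. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89, 1991.
- Refinetti, M., d'Ascoli, S., Ohana, R., Goldt, S. Align, then memorise. ICML, 2021.
- Robertson, Z., Koyejo, O. Implicit regularization in feedback alignment learning mechanisms for neural networks. ICML, 2024. arXiv:2306.01870.
- Song, G., Xu, R., Lafferty, J. Convergence and alignment of gradient descent with random backpropagation weights. NeurIPS, 2021.
- Vakulenko, S. Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* 5, 2000.
- Vanderbauwhede, A. Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported* 2, 1989.

## A Omitted Proofs

Assume the hypotheses of Theorem 5.1. Definition 4.1 has two consequences.

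**(S1)** Every open half-space of $H$ bounded by a hyperplane through $0$ contains more than $r$ of the $\bar b_j$. After at most $r$ of them are deleted, the rest therefore positively span $H$. In particular, every vector of $H$ is a combination of the rest with all coefficients strictly positive.

**(S2)** Adding the inequalities for $q$ and $-q$ gives $\sum_j\langle\hat b_j,q\rangle^2>2r$ for unit $q\in H$. Summing over an orthonormal basis gives $m>2(K-1)$.

Let $V=\operatorname{span}(w_j^0)$, with dual basis $w_j^*\in V$, so that $\langle w_j^0,w_k^*\rangle$ is $1$ for $j=k$ and $0$ otherwise. Let $o_1,\dots,o_{d-m}$ be an orthonormal basis of $V^\perp$. Let $T$ map $\operatorname{span}(o_{r+1},\dots,o_{r+K-1})$ isometrically onto $H$ and vanish on its orthogonal complement. Thus $V$ and $o_1,\dots,o_r$ lie in $\ker T$. Since $K\ge3$, we can fix unit vectors $n_j\in H$ with $n_j\perp b_j$.

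An input $x$ is *regular* if all $\langle w_j^0,x\rangle$ are nonzero. Its *gate vector* $s(x)\in\{c,1\}^m$ has entries $\phi'(\langle w_j^0,x\rangle)$. For an arbitrary $x$, a vector $s\in\{c,1\}^m$ is *compatible* with $x$ if it has these entries wherever the pre-activation is nonzero. Let $\mathbf 1^k$ have entry $c$ in position $k$ and $1$ elsewhere.

An *admissible dataset* is a finite list of triples $(\mu_i,x_i,y_i)$ with weight $\mu_i>0$, regular input $x_i$, and label $y_i\in\arg\max Tx_i$. Its $M$ and $\mathcal L$ use $\mu_i$ in place of $1/n$. We remove weights and ties in A.5.

### A.1 Constant Error Signals

Let $C=(C_j)_j$ be a tuple of linear maps $\mathbb R^d\to H$. Call $C$ *free* if, on some closed ball $U$ around $\theta_0$, the constant map $C$ is a $C^1(U)$ limit of maps $M$ from admissible datasets with no pre-activation vanishing on $U$. Free tuples form a convex cone.

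**Lemma A.1.** *If $\langle C_j,T\rangle=0$ for every $j$, then $C$ is free.*

*Proof.* **Small inputs.** For regular $x\in\ker T$, every label $y$ is admissible. As $\tau\to0$, the example $(1/\tau,\tau x,y)$ gives $M_j\to-s_j(x)\,\bar e_y\,x^\top$. The vectors $-\bar e_y$ positively span $H$. So the linear span of the tuples $(s_j(x)\,q\,x^\top)_j$, with $q\in H$, is free.

The tuples $(s_j(x)x)_j$ span $(\ker T)^m$. To see this, let $(u_j)\in(\ker T)^m$ be orthogonal to all of them. Each gate vector occurs on a nonempty open subset of $\ker T$, so $\sum_js_ju_j=0$ for every $s\in\{c,1\}^m$. Changing one gate gives $(1-c)u_j=0$. Hence every $C$ whose rows lie in $\ker T$ is free.

**Large inputs.** Fix a neuron $j$, a gate vector $s\in\{\mathbf 1,\mathbf 1^j\}$, and classes $y\ne y'$. Take $q\in H$ with $q_y=q_{y'}=\max_kq_k$. By (S1), some regular $x'\in V$ has gates $s$ and $\bar f_0(x')=\bar e_{y'}$.

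The input $x=x'+T^\top q$ has the same gates and output as $x'$ at $\theta_0$, and $Tx=q$. So $(\tau,x/\tau,y)$ is admissible. Near $\theta_0$, the output has a strict maximum at $y'$. Therefore

$$
M_k\longrightarrow s_k\,(e_{y'}-e_y)\,x^\top\qquad(\tau\to0),
$$

with errors in values and first derivatives exponentially small in $1/\tau$.

The first step cancels the contribution of $x'$, so $(s_k(e_{y'}-e_y)q^\top T)_k$ is free. Exchanging $y$ and $y'$ shows that its negative is free. Subtracting the tuples for the two choices of $s$ isolates neuron $j$. The permitted $q$ span $\{q\in H:q_y=q_{y'}\}$. Hence the tuple with $ZT$ in position $j$ and zeros elsewhere is free for every $Z$ in

$$
\operatorname{span}\{(e_{y'}-e_y)q^\top:\ y\ne y',\ q\in H,\ q\perp e_{y'}-e_y\}.
$$

This span consists of all traceless operators on $H$. Its generators are traceless. If an operator $Z'$ on $H$ is orthogonal to them, then every $e_{y'}-e_y$ is an eigenvector of $Z'^\top$. For distinct $y,y',y''$, the relation $(e_y-e_{y'})+(e_{y'}-e_{y''})=e_y-e_{y''}$ forces the three eigenvalues to agree. So $Z'$ is scalar.

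Finally, write $C_j=C_j(I-T^\top T)+(C_jT^\top)T$. The first term has rows in $\ker T$, and $\operatorname{tr}(C_jT^\top)=\langle C_j,T\rangle=0$. ∎

### A.2 Rescaling on the Conserved Level Set

The tangent space of $\Sigma$ at $\theta_0$ is

$$
E=\{\xi=(u_j,v_j)_j\in(\mathbb R^d\times H)^m:\ \langle v_j,b_j\rangle=\langle u_j,w_j^0\rangle\text{ for all }j\}.
$$

For $\delta>0$, define $\Theta_\delta:E\to\Sigma$ by

$$
w_j=w_j^0+\delta u_j,\qquad a_j=b_j+\delta v_j+\frac{\delta^2\|u_j\|^2}{2\|\bar b_j\|^2}\,\bar b_j .
$$

This is a diffeomorphism with inverse $\theta\mapsto\Pi(\theta-\theta_0)/\delta$. Here $\Pi$ is the projection onto $E$ along the $m$ directions that change a single $v_j$ by a multiple of $\bar b_j$. In this chart, the FA field and the rescaled loss are

$$
Y_\delta(\xi)=-\delta^{-1}\Pi\,\tilde\nabla\mathcal L(\Theta_\delta(\xi)),\qquad
\Phi_\delta(\xi)=\delta^{-2}\big(\mathcal L(\Theta_\delta(\xi))-\mathcal L(\theta_0)\big).
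$$

Call a smooth pair $(Y,\Phi)$ on $E$ *attainable* if the following holds for every closed ball $Q\subset E$ centered at $0$ and every $\gamma>0$. For all sufficiently small $\delta$, some admissible dataset has no pre-activation vanishing on $\Theta_\delta(Q)$ and satisfies

$$
\|(Y_\delta,\Phi_\delta)-(Y,\Phi)\|_{C^1(Q)}<\gamma .
$$

Attainable pairs are closed under sums, positive multiples, and local $C^1$ convergence to smooth pairs.

For fixed $\delta$, the pair $(Y_\delta,\Phi_\delta)$ depends linearly and $C^1$-continuously on $M$, because $M$ determines $\nabla\mathcal L$ and $\Phi_\delta(0)=0$. When proving attainability we may therefore add a fixed free tuple $C$ to $M$: first choose $\delta$ with $\Theta_\delta(Q)\subset U$, then approximate $C$. Up to a constant, this adds $\sum_j\langle a_j,C_jw_j\rangle$ to the loss.

For an input $x$ and gate vector $s$, define $J_{x,s}:E\to H$ by

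$$
J_{x,s}\xi=\sum_js_j\big(\langle u_j,x\rangle\,\bar b_j+\langle w_j^0,x\rangle\,v_j\big).
$$

Its adjoint is $J_{x,s}^*q=\big(s_j\langle b_j,q\rangle x,\ s_j\langle w_j^0,x\rangle q\big)_j$, which lies in $E$.

Call $C$ *silent* if $C_j^\top b_j=0$ and $C_jw_j^0=0$ for all $j$. In that case put $N_C\xi=(0,C_ju_j)_j\in E$. Every tuple of the form $C_j=t_jn_jn_j^\top T$, with $t_j\in\mathbb R$, is silent.

**Lemma A.2.** *The following pairs are attainable.*

*(a) For silent $C$ with all $\langle C_j,T\rangle=0$, the pair*

$$
\big(-N_C\xi,\ \langle\xi,N_C\xi\rangle\big).
$$

*(b) For $x\in V\cup V^\perp$, compatible $s$, and $J=J_{x,s}$, the pair*

$$
\big(-J^*J\xi-N_C\xi,\ \tfrac12\|J\xi\|^2+\langle\xi,N_C\xi\rangle\big),
$$

*with some $C$ of the form $C_j=t_jn_jn_j^\top T$.*

*(c) For $x\in\ker T$ with all $\langle w_j^0,x\rangle>0$ and $\bar f_0(x)=0$, any $g\in H$, and $J=J_{x,\mathbf 1}$, the pair*

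$$
\big(-J^*\bar p(g+J\xi),\ \psi(g+J\xi)-\psi(g)\big).
$$

*Proof.* (a) The tuple is free by Lemma A.1. Substituting $M\equiv C$ gives the stated pair exactly, for every $\delta$.

(b) First take any regular $x\in\mathbb R^d$, with an admissible label and weight one. Set $t_j=\langle M_j(\theta_0),T\rangle$ and $C_j=t_jn_jn_j^\top T$. Since $\langle n_jn_j^\top T,T\rangle=1$, Lemma A.1 shows that $C-M(\theta_0)$ is free. After adding it, we have

$$
M_j(\theta)=C_j+s_j\big(p(f_\theta(x))-p(f_0(x))\big)x^\top .
$$

Up to a constant, the loss is then

$$
\sum_j\langle a_j,C_jw_j\rangle+\psi(f_\theta(x))-\langle p(f_0(x)),f_\theta(x)\rangle .
$$

Moreover, $f_{\Theta_\delta(\xi)}(x)=f_0(x)+\delta J\xi+O(\delta^2)$ in $C^1(Q)$. With $S=\nabla^2\psi(f_0(x))$, Taylor expansion shows that

$$
\big(-J^*SJ\xi-N_C\xi,\ \tfrac12\langle J\xi,SJ\xi\rangle+\langle\xi,N_C\xi\rangle\big)
$$

is attainable.

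For a nonregular $x$ with compatible $s$, approach $x$ through $x+\tau\sum_j\pm w_j^*$, with signs chosen to give gates $s$. This leaves $Tx$ unchanged, so the label can be kept fixed. All of $J$, $S$ and $C$ converge, so the same pair is attainable.

If $x\in V^\perp$, then $f_0(x)=0$ and $S=I/K$ on $H$, and we multiply by $K$. If $x\in V$, then $Tx=0$ and $C=0$. In that case apply the result to $\tau x$, multiply by $K/\tau^2$, and let $\tau\to0$.

(c) By (S1), choose $x'\in V$ with all pre-activations positive and $\bar f_0(x')=g$. Use the input $x'+x/\delta$ once with each label, with weight $\delta^2/K$. For small $\delta$, its pre-activations are positive on $\Theta_\delta(Q)$, and its centered output is

$$
\bar f=g+J\xi+O(\delta)\quad\text{in }C^1(Q). \tag{4}
$$

These examples give $M_j=\delta\,\bar p(\bar f)\,(x+\delta x')^\top$ and $\mathcal L=\delta^2\psi(\bar f)$. Let $\delta\to0$. ∎

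### A.3 The Linear Part

**Lemma A.3.** *There are linear maps $A:E\to E$, $R:\mathbb R^r\to E$ and $\pi:E\to\mathbb R^r$, and a quadratic form $\Phi_0$, such that:*

1. *The pair $(-A\xi,\Phi_0)$ is attainable, and $\Phi_0(Rz)=-\|z\|^2$.*
2. *We have $AR=0$, $\pi A=0$ and $\pi R=I$. All eigenvalues of $A$ on $\ker\pi$ are positive.*
3. *There are nonzero $\nu_1,\dots,\nu_r\in H$ and constants $c_1,\dots,c_r>0$ such that, for $l\le r$, $x=\sum_jh_jw_j^*+\omega o_l$ and $q\in H$,*

$$
J_{x,\mathbf 1}Rz=\sum_{k\le r}h_kz_k\nu_k+\omega(1-c)z_l\bar b_l,\qquad
\pi J_{x,\mathbf 1}^*q=\omega\,c_l\,\langle b_l,q\rangle\,e_l. \tag{5}
$$

*Proof.* Decompose $E=E_0\oplus E_1\oplus\dots\oplus E_{d-m}$ orthogonally. The space $E_0$ consists of the vectors with all $u_j\in V$. For $l\ge1$, the space $E_l$ consists of the vectors $(\lambda_jo_l,0)_j$ with $\lambda\in\mathbb R^m$. By (S1), choose $\mathcal I\subset[m]\setminus[r]$ such that $(\bar b_j)_{j\in\mathcal I}$ is a basis of $H$.

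**Step 1: Contracting all but $r$ directions.** Let $G$ be the sum of $J_{x,s}^*J_{x,s}$ over the following compatible pairs:

- $x=w_j^*$ for $j\in[m]$, with $s=\mathbf 1$ or $s=\mathbf 1^k$ for $k\ne j$;
- $x=o_l$ for $l>r$, with all $s$;
- $x=o_l$ for $l\le r$, with all $s$ such that $s_l=c$ and $s_j=1$ for $j\in\mathcal I$.

The first group acts only on $E_0$, and the pairs with $x=o_l$ act only on $E_l$. So $G$ is block diagonal and positive semidefinite. We compute its kernel in each block.

On $E_0$, comparing gates $\mathbf 1$ and $\mathbf 1^k$ shows that a kernel vector has $\langle u_k,w_j^*\rangle=0$ for $k\ne j$. Hence $u_j=\lambda_jw_j^0$ for some scalars $\lambda_j$. The equation $J_{w_j^*,\mathbf 1}\xi=0$ then gives $v_j=-\lambda_j\bar b_j$. The constraint defining $E$ becomes $\lambda_j(\|w_j^0\|^2+\|\bar b_j\|^2)=0$, so the kernel is trivial.

On $E_l$ with $l>r$, a kernel vector satisfies $\sum_js_j\lambda_j\bar b_j=0$ for all $s$. Changing one gate at a time gives $\lambda=0$.

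On $E_l$ with $l\le r$, the same argument gives $\lambda_j=0$ outside $\mathcal I\cup\{l\}$. The remaining condition is

$$
c\lambda_l\bar b_l+\sum_{j\in\mathcal I}\lambda_j\bar b_j=0 .
$$

So the kernel is a line. Let $\lambda^l\in E_l$ be its element with $l$th coordinate $1$. Then

$$
J_{o_l,\mathbf 1}\lambda^l=(1-c)\,\bar b_l. \tag{6}
$$

**Step 2: The response to a force along $n_l$.** For $l\le r$, let $\hat n_l\in E_0$ have $v_l=n_l$ and all other components zero. Let $\chi^l\in E_0$ solve $G\chi^l=\hat n_l$. Fix $l$ and put

$$
q_j=J_{w_j^*,\mathbf 1}\chi^l,\qquad q_{jk}=J_{w_j^*,\mathbf 1^k}\chi^l,\qquad \tilde q_j=q_j+\sum_{k\ne j}q_{jk}.
$$

The $v_j$ components of $G\chi^l=\hat n_l$ say that $\tilde q_l=n_l$ and $\tilde q_j=0$ for $j\ne l$. For $k\ne j$, the coefficient of $w_j^*$ in the $u_k$ component gives

$$
\langle b_k,\tilde q_j\rangle=(1-c)\langle b_k,q_{jk}\rangle .
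$$

Also, $q_{jk}-q_j$ is a multiple of $\bar b_k$. With $P_k=\hat b_k\hat b_k^\top$, these two facts give

$$
q_{jk}=(I-P_k)q_j+\frac{P_k\tilde q_j}{1-c}.
$$

Summing over $k\ne j$ yields

$$
\Big(I+\sum_{k\ne j}(I-P_k)\Big)q_j=\tilde q_j-\frac1{1-c}\sum_{k\ne j}P_k\tilde q_j .
$$

The operator on the left is positive definite. So for $j\ne l$, both $q_j$ and all $q_{jk}$ vanish. For $j=l$, recall that $n_l\perp\hat b_l$. The inner product of the right side with $n_l$ is therefore

$$
1-\frac1{1-c}\sum_k\langle\hat b_k,n_l\rangle^2,
$$

which is negative by (S2). Thus $q_l\ne0$.

Among the pairs defining $G$, only those with $x=w_l^*$ can have $J_{x,s}\chi^l\ne0$. Consequently $\langle\chi^l,G\chi^{k}\rangle=0$ for $k\ne l$. Choose $\rho_l>0$ with $\rho_l^2\langle\chi^l,G\chi^l\rangle=2$, and set

$$
\nu_l=\rho_l\,J_{w_l^*,\mathbf 1}\chi^l\ne0 .
$$

**Step 3: Copying the $r$ remaining coordinates.** Sum the pairs from Lemma A.2(b) over the list in Step 1. Then add the pair from Lemma A.2(a) with $C_l=-\rho_ln_lo_l^\top$ for $l\le r$ and $C_j=0$ otherwise. This tuple is silent, and it is orthogonal to $T$ because $To_l=0$.

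The result is an attainable pair $(-A\xi,\Phi_0)$ with

$$
A=G+N,\qquad\Phi_0(\xi)=\tfrac12\langle\xi,G\xi\rangle+\langle\xi,N\xi\rangle,
$$

where $N$ is the sum of all the maps $N_C$ involved. The map $N$ vanishes on $E_0$, has range in $E_0$, and satisfies $N\lambda^l=-\rho_l\hat n_l$. Define

$$
Re_l=\lambda^l+\rho_l\chi^l,\qquad(\pi\xi)_l=\langle\lambda^l,\xi\rangle/\|\lambda^l\|^2 .
$$

Then $AR=0$, $\pi A=0$ and $\pi R=I$.

The operator $A$ is block triangular with the same diagonal blocks as $G$. So it has the eigenvalue $0$ with algebraic multiplicity $r$, and its other eigenvalues are positive. The invariant splitting $E=\operatorname{ran}R\oplus\ker\pi$ proves claim 2.

Since $NR=-GR$, we have $\Phi_0(Rz)=-\tfrac12\langle Rz,GRz\rangle=-\|z\|^2$, which proves claim 1. Finally, $J_{x,\mathbf 1}$ is linear in $x$. Step 2 and (6) therefore give (5), with $c_l=(1-c)/\|\lambda^l\|^2$. ∎

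### A.4 Density of the Slow Fields

**Lemma A.4.** *The fields $z\mapsto\pi Y(Rz)$, with $(Y,\Phi)$ attainable, are dense in $C^1(D,\mathbb R^r)$.*

*Proof.* Their closure $\mathcal Z$ is a closed convex cone. Fix $l\le r$, $g\in H$ and $h\in(0,\infty)^r$. By (S1), choose $h_{r+1},\dots,h_m>0$ with $\sum_jh_j\bar b_j=0$. Lemma A.2(c) applies to $x=\sum_jh_jw_j^*+\omega o_l$ for every real $\omega$.

Divide that pair by $c_l|\omega|$ and let $\omega\to0$ from either side. By (5), $\mathcal Z$ contains both fields

$$
z\longmapsto\pm\,(\partial_{\bar b_l}\psi)\Big(g+\sum_{k\le r}h_kz_k\nu_k\Big)\,e_l .
$$

It therefore contains the closed linear span of all such fields. They depend smoothly on $h$ as elements of $C^1(D,\mathbb R^r)$. So the span contains their derivatives in $h$, and the limits of those derivatives as $h\to0$. These limits are

$$
z_1^{i_1}\cdots z_r^{i_r}\,\big(\partial_{\nu_1}^{i_1}\cdots\partial_{\nu_r}^{i_r}\partial_{\bar b_l}\psi\big)(g)\;e_l .
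$$

Polynomial fields are dense in $C^1(D,\mathbb R^r)$. It remains to show that $\partial_{q_1}\cdots\partial_{q_k}\psi$ does not vanish identically on $H$ when $q_1,\dots,q_k\in H$ are nonzero.

Put $X_i=e^{g_i}$ and $Z=\sum_iX_i$. By induction, this derivative equals $\mathcal P_k(X)/Z^k$ for a polynomial $\mathcal P_k$ with

$$
\mathcal P_k(X)\equiv(-1)^{k-1}(k-1)!\prod_{i\le k}\langle q_i,X\rangle\pmod Z .
$$

On the hyperplane $Z=0$, the right side is a product of nonzero linear forms. So $\mathcal P_k$ is a nonzero polynomial, and it is nonzero somewhere in the positive orthant. The derivative is unchanged when a multiple of $\mathbf 1$ is added to $g$, so it is nonzero at some $g\in H$. ∎

### A.5 Proof of Theorem 5.1

We use the global center manifold theorem with asymptotic phase in the following form (Henry, 1981, §6.1; Vanderbauwhede, 1989).

> Let $A_s$ be a matrix whose eigenvalues have positive real part. There are $\eta_0,\Gamma,\varrho>0$ with the following property. Let $\Delta=(\Delta_1,\Delta_2)$ be smooth and compactly supported, with $\|\Delta\|_{C^1}\le\eta_0$. Then the system
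> $$\dot z=\Delta_1(z,\zeta),\qquad\dot\zeta=-A_s\zeta+\Delta_2(z,\zeta)$$
> has an invariant $C^1$ graph $\zeta=\sigma(z)$ with $\|\sigma\|_{C^1}\le\Gamma\|\Delta\|_{C^1}$. For every solution there is a solution $(\hat z,\sigma(\hat z))$ on the graph such that, for $t\ge0$,
> $$\|z(t)-\hat z(t)\|+\|\zeta(t)-\sigma(\hat z(t))\|\le\Gamma e^{-\varrho t}\,\|\zeta(0)-\sigma(z(0))\|.$$

**Choice of data.** Decrease $\varepsilon$ so that every field $\varepsilon$-close to $F$ points inward on $\partial D$. By Lemma A.4, choose an attainable pair $(Y',\Phi')$ with

$$
\|\pi\circ Y'\circ R-F\|_{C^1(D)}<\varepsilon/2 .
$$

Write $\xi=Rz+\zeta$ with $z=\pi\xi$ and $\zeta\in\ker\pi$. Choose a ball $Q$ whose interior contains $Q'=\{\|z\|\le2,\ \|\zeta\|\le2\}$. The constants implicit in $O(\cdot)$ below depend only on the choices made so far.

Take $\eta>0$ small, and then $\delta$ small enough that $\Theta_\delta(Q)$ lies within $\varepsilon/2$ of $\theta_0$. By attainability, after decreasing $\delta$ if necessary, there is an admissible dataset with no pre-activation vanishing on $\Theta_\delta(Q)$ and

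$$
\big\|(Y_\delta,\Phi_\delta)-(-A\xi+\eta Y',\ \Phi_0+\eta\Phi')\big\|_{C^1(Q)}<\eta^2. \tag{7}
$$

These conditions are open in the finitely many inputs and weights. Replace each $x_i$ by $x_i+\tau T^\top\bar e_{y_i}$ with $\tau>0$ small. Then $y_i$ is the unique maximizer of $Tx_i$, so the data are linearly separable.

Also make the weights rational, and let $\mu$ be their sum. Repeating examples gives an unweighted dataset whose loss and FA field equal the weighted ones divided by $\mu$. It therefore suffices to analyze the weighted flow.

**Simulation.** Fix a smooth cutoff equal to $1$ on $Q'$ and supported in the interior of $Q$. Let $\Delta$ be its product with $Y_\delta(\xi)+A\xi$. By (7), $\|\Delta\|_{C^1}=O(\eta)$. Lemma A.3 lets us apply the quoted theorem with $A_s=A|_{\ker\pi}$, giving a graph with $\|\sigma\|_{C^1}=O(\eta)$. Set

$$
\iota(z)=\Theta_\delta(Rz+\sigma(z)),\qquad\tilde F(z)=\eta^{-1}\pi Y_\delta(Rz+\sigma(z)).
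$$

Since $\pi A=0$, estimate (7) gives $\tilde F=\pi\circ Y'\circ R+O(\eta)$ in $C^1(D)$. For small $\eta$, we get $\|\tilde F-F\|_{C^1(D)}<\varepsilon$, so $D$ is forward invariant. The graph over $D$ lies in $Q'$, where the cutoff has no effect. This proves item 1 of Definition 4.2 with $\kappa=\eta/\mu$.

**Attraction and confinement.** Consider the open set of initial conditions with

$$
\|z\|+\Gamma\|\zeta-\sigma(z)\|<1 .
$$

It contains the graph over $\operatorname{int}D$, and it contains $\xi=0$ when $\eta$ is small. For any initial condition in this set, $\hat z(0)\in D$, and hence $\hat z(t)\in D$ for all $t\ge0$. The tracking estimate then keeps the solution in $Q'$ forever. So it is a true FA trajectory and approaches the graph solution exponentially. For $\xi=0$, the same estimate gives $\|\hat z(0)\|=O(\eta)$. This proves items 2 and 3.

**The loss.** By (7) and Lemma A.3,

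$$
\Phi_\delta(Rz+\sigma(z))=-\|z\|^2+O(\eta)\qquad(z\in D).
$$

This gives (3) with $\kappa'=\delta^2/\mu$.

Finally, $\phi(t)-\phi(-t)=(1+c)t$. So $2(K-1)$ neurons can represent any multiple of $x\mapsto Tx$, and (S2) provides that many. Since $T$ separates the data, $\inf\mathcal L=0$. ∎

### A.6 Proof of Corollary 5.2

We use the structural stability of hyperbolic attractors (Katok and Hasselblatt, 1995, §18.2). Every field sufficiently $C^1$-close to one with a hyperbolic attractor has a nearby, orbit-equivalent hyperbolic attractor, which attracts a fixed neighborhood of the original. In both parts we apply Theorem 5.1 with a sufficiently small error.

**Part 1.** Choose a planar target field whose attracting hyperbolic cycle is the circle with center $(0,1/3)$ and radius $1/3$. This circle passes through $0$. So the FA trajectory from $\theta_0$ converges to the image under $\iota$ of a nearby cycle.

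On that cycle, $\|z\|^2$ takes values close to both $0$ and $4/9$. By (3), $\liminf\mathcal L<\limsup\mathcal L$. Hence $\langle\nabla\mathcal L,\tilde\nabla\mathcal L\rangle=-\dot{\mathcal L}$ is negative at arbitrarily late times, which rules out alignment dominance.

For the accuracy claim we add one more example. Since $\nu_1\in H$ is nonzero, there are classes $y,y'$ with $\langle e_y-e_{y'},\nu_1\rangle>0$. Take $h_1=1$ and $h_2>0$ small, and extend to positive $h_j$ with $\sum_jh_j\bar b_j=0$. Put $x=\sum_jh_jw_j^*$, and let $g$ be a large positive multiple of $\bar e_y+\bar e_{y'}$. By (5),

$$
g+J_{x,\mathbf 1}Rz=g+z_1\nu_1+h_2z_2\nu_2 .
$$

For $z\in D$, this vector has its unique maximum at $y$ when $z_1\ge1/4$, and at $y'$ when $z_1\le-1/4$.

Let $x^\star=x'+x/\delta$ be the input from the proof of Lemma A.2(c). By (4), for small $\eta$ and $\delta$ the network makes these same strict predictions on $x^\star$ at $\Theta_\delta(Rz+\zeta)$, uniformly over $\|\zeta\|=O(\eta)$.

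Immediately after obtaining (7), add the input $\tau' x^\star$ with label $y$. Give it more than $1/\varepsilon$ times the total existing weight. Its contribution to $M$ is $O(\tau')$ in $C^1$, so (7) survives for small $\tau'>0$. Scaling the input does not change its predicted class. Take the later perturbations in A.5 small enough to preserve these strict predictions and the weight ratio.

The limiting cycle enters both regions $z_1>1/4$ and $z_1<-1/4$. Copies of the added example make up more than a $1-\varepsilon$ fraction of the dataset, so the accuracy claim follows.

**Part 2.** Suspending the planar attractor of Plykin (1974) gives a smooth flow on a solid torus in $\mathbb R^3$ with a hyperbolic attractor of positive topological entropy. Place the torus inside $\operatorname{int}D$, with $0$ on the attractor. Extend the field from a neighborhood of the attractor to a target field $F$.

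By structural stability, $\tilde F$ has an orbit-equivalent attractor whose basin contains a fixed neighborhood of $0$. It is again a suspension of the Plykin attractor, so it has positive entropy. By Theorem 5.1, its image under $\iota$ is an attractor in $\Sigma$ to which the trajectory from $\theta_0$ converges. The constant time change preserves positivity of entropy.

**Robustness.** After the dataset is chosen, the arguments use only the strict estimate (7), nonvanishing pre-activations, strict separation and predictions, and an initial point close to $\xi=0$. All of these persist under small changes to the inputs. In particular, repeated inputs can be made distinct.

If $B$ and the initialization change slightly, parametrize the new level set of (2) by adding multiples of $\bar b_j$ and $\mathbf 1$ to the $a_j$ components of $\Theta_\delta(\xi)$, with $\bar b_j$ taken from the original $B$. The two coefficients solve a nonsingular linear system. They are smooth in $\xi$ and in the perturbation, and they vanish when the perturbation does. The field and loss in this chart are therefore $C^1(Q)$-close to the original ones, so the same conditions hold. ∎
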